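# Random-subspace cubic regularisation for low-rank Hessians, with no bound on the norm of the sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Random Subspace Adaptive Cubic Regularisation (R-ARC) method of Shao and Cartis, with the regulariser measured in the reduced variables. The objective is bounded below, and its Hessian is Lipschitz continuous and has rank at most $r$ at every point of $\mathbb R^d$. We show that, for any distribution of sketching matrices, the norm of the sketch can be replaced in the complexity bound by its norm on a fixed subspace of dimension at most $r(r+1)$. Every oblivious embedding of $(r+1)$-dimensional subspaces with small constant failure probability then drives the gradient below $\epsilon$ in $\mathcal O(r^{3/4}\epsilon^{-3/2})$ iterations, with high probability. If the gradient and the range of the Hessian span an incoherent subspace at every point, coordinate sampling reaches this accuracy with a total number of partial derivatives that is independent of $d$. We also give second-order guarantees. The proofs rest on a rigidity theorem: through every point there passes an affine subspace of codimension at most $r(r+1)$ on which the gradient and the Hessian are both constant.

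## 1. Introduction

Cubic regularisation (ARC) finds a point with gradient norm at most $\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [3, 12], but each iteration uses all first and second derivatives in $d$ variables. R-ARC [13, 14] uses only their projections by a random matrix $S\in\mathbb R^{l\times d}$. Its main guarantee [14, Theorem 3] requires that, at any point and with probability above $3/4$, the matrix $S$ embeds the span of the gradient and the Hessian's columns, and that $\|S\|\le S_{\max}$. The resulting bound is of order $S_{\max}^{3/2}\epsilon^{-3/2}$.

The first requirement forces the Hessian to have rank at most $l$ everywhere. The second brings back the dimension, because $S_{\max}^2$ is at least of order $d/l$ for any oblivious embedding. The trial steps are long, and the Taylor error is charged for their whole length.

If the objective varies only in one fixed subspace, most of this length is clearly harmless. A pointwise rank bound, however, lets the range of the Hessian move, so the range at the trial point may depend on the sketch. A sparse or pseudorandom sketch has no rotational invariance with which to control this dependence.

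We resolve the difficulty deterministically. For a Hessian of rank at most $r$ everywhere, the Taylor error at $x$ depends only on the projection of the step onto a subspace of dimension at most $r(r+1)$, and this subspace is determined before the sketch is drawn. After a simple change to the regulariser, this improves [14, Theorem 3] as follows.

- The bound on $\|S\|$ is no longer needed, whatever the ensemble (Theorem 3). Every oblivious subspace embedding with small constant failure probability gives an iteration bound independent of $d$ (Corollary 9).
- Under incoherence, coordinate sampling makes the total numbers of partial derivatives evaluated and of variables changed independent of $d$ (Corollary 11). A dense sketch, by contrast, costs at least $ld$ operations per iteration to write down.
- A fixed fraction of the iterates are approximately critical, to first and second order, in the full space.
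- If the Hessian's Lipschitz constant has a known upper bound, any positive embedding probability suffices for isotropic sketches (Corollary 10).

## 2. R-ARC with regularisation in the reduced variables

Write $g=\nabla f$ and $H=\nabla^2f$, and let $E(x)$ be the column space of $[\,g(x)\ \ H(x)\,]$. Norms are Euclidean or spectral, and $P_V$ is the orthogonal projection onto $V$. We make the following assumption.

**(A)** The function $f\in C^2(\mathbb R^d)$ is bounded below, $H$ is $L$-Lipschitz with $L>0$, and $\operatorname{rank}H(x)\le r$ for all $x\in\mathbb R^d$, where $r\ge1$.

Algorithm 1 is the method of [14] with the step length $\|S_k^Tz\|$ replaced by $\omega\|z\|$. It includes the optional second-order subproblem condition of [6].

**Algorithm 1 (R-ARC with weight $\omega$)**

**Initialisation.** Choose a distribution $\mathcal S$ on $\mathbb R^{l\times d}$, constants $\gamma,\theta\in(0,1)$, $\kappa_T,\kappa_S\ge0$, $\omega\ge1$, $\alpha_{\max}>0$, and integers $c\ge1$, $j_0\ge0$. Choose $x_0$ and set $\alpha_0=\alpha_{\max}\gamma^{j_0}$. For $k=0,1,\dots$:

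1. **Reduced model and trial step.** Draw $S_k\sim\mathcal S$ independently of the past, and let
$$q_k(z)=f(x_k)+\langle S_kg(x_k),z\rangle+\tfrac12\langle z,S_kH(x_k)S_k^Tz\rangle,\qquad m_k(z)=q_k(z)+\frac{(\omega\|z\|)^3}{3\alpha_k}.$$
Find $z_k$ such that, with $\sigma_k=\omega\|z_k\|$,
$$m_k(z_k)\le m_k(0),\qquad\|\nabla m_k(z_k)\|\le\kappa_T\sigma_k^2,\qquad\nabla^2m_k(z_k)\succeq-\kappa_S\sigma_kI.\tag{1}$$
Set $s_k=S_k^Tz_k$.

2. **Decrease test.** The iteration is *successful* if
$$f(x_k)-f(x_k+s_k)\ge\theta\,[q_k(0)-q_k(z_k)].\tag{2}$$

3. **Update.** On success, set $x_{k+1}=x_k+s_k$ and $\alpha_{k+1}=\min\{\alpha_{\max},\gamma^{-c}\alpha_k\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\gamma\alpha_k$.

**Remark 1.** A global minimiser of $m_k$ satisfies (1). The last condition in (1) is used only for second-order criticality. When $S_kS_k^T=(d/l)I$, the model is that of [14] with $\alpha_k$ rescaled.

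## 3. Worst-case complexity for an arbitrary sketching distribution

**Definition 2.** Let $\epsilon_S\in(0,1)$. A matrix $S$ is *true at* $x$ if
$$\|Sv\|^2\ge(1-\epsilon_S)\|v\|^2\quad\text{for all }v\in E(x).\tag{3}$$
It is *bounded on* a subspace $V$ if $\|SP_V\|\le\omega$.

Let $\Delta=f(x_0)-\inf f$ and $\alpha_{\rm low}=2(1-\theta)/L$. Let $J$ be the least integer $J\ge0$ with $\alpha_{\max}\gamma^J\le\alpha_{\rm low}$, and put
$$\alpha_{\min}=\alpha_{\max}\gamma^{J+c},\qquad K=\kappa_T+\kappa_S+L+\frac2{\alpha_{\min}},\qquad\beta=\frac{\omega}{\sqrt{1-\epsilon_S}}.$$

**Theorem 3.** *Let (A) hold. Suppose that, for every $x\in\mathbb R^d$ and every fixed subspace $V$ with $\dim V\le r(r+1)$, a matrix $S\sim\mathcal S$ satisfies*
$$\mathbb P(S\text{ is true at }x\text{ and bounded on }V)\ge1-\delta_S,\qquad\mathbb P(S\text{ is bounded on }V)\ge1-\delta_B.$$
*Suppose also that one of the following holds:*

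*(a) $\chi:=1-(c+1)\delta_S>0$;*

*(b) $\alpha_{\max}\le\alpha_{\rm low}$ and $\chi:=1-\delta_S-\delta_B>0$.*

*For $\epsilon\in(0,1)$ and $\epsilon_H\in(0,\infty]$, let*
$$M=\frac{3\alpha_{\max}\Delta}{\theta}\max\left\{\Big(\frac{K\beta}{\epsilon}\Big)^{3/2},\Big(\frac{K\beta^2}{\epsilon_H}\Big)^{3}\right\}.$$
*Run Algorithm 1 for $N\ge\frac4\chi\big(|j_0-J|+(c+1)M\big)$ iterations. Then, with probability at least $1-\exp\big(-\frac{\chi^2N}{2(c+1)^2}\big)$, at least $\frac{\chi N}{4(c+1)}$ of the indices $k\in\{1,\dots,N\}$ satisfy*
$$\|g(x_k)\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(H(x_k))\ge-\epsilon_H.\tag{4}$$

The hypotheses of [14, Theorem 3] imply those of case (a) with $\omega=\max\{1,S_{\max}\}$, since they require $\delta_S<c/(c+1)^2$. With $\epsilon_H=\infty$ we therefore recover the order $S_{\max}^{3/2}\epsilon^{-3/2}$.

The gain is that $\omega$ can be independent of $d$, whereas $S_{\max}$ cannot be for an oblivious embedding. Indeed, suppose that for each coordinate vector $e_i$, both $\|Se_i\|^2\ge1-\epsilon_S$ and $\|S\|\le S_{\max}$ hold with probability at least $1-\delta_S$. Summing over $i$ and using $\|S\|_F^2\le l\|S\|^2$ gives $S_{\max}^2\ge(1-\delta_S)(1-\epsilon_S)d/l$.

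The key to Theorem 3 is the next result, which we prove in Section 4.

**Theorem 4.** *Let $f\in C^2(\mathbb R^d)$ have $\operatorname{rank}H\le r$ everywhere. For every $x$ there is a subspace $V_x$ with $\dim V_x\le r(r+1)$ such that $g$ and $H$ are constant on $x+V_x^\perp$.*

**Lemma 5.** *Under (A), for all $x,s\in\mathbb R^d$ and with $P=P_{V_x}$,*
$$\begin{aligned}\big|f(x+s)-f(x)-\langle g(x),s\rangle-\tfrac12\langle s,H(x)s\rangle\big|&\le\tfrac L6\|Ps\|^3,\\ \|g(x+s)-g(x)-H(x)s\|&\le\tfrac L2\|Ps\|^2,\\ \|H(x+s)-H(x)\|&\le L\|Ps\|.\end{aligned}$$

*Proof.* Let $w=s-Ps$ and $x'=x+w$. Then $g(x')=g(x)$ and $H(x')=H(x)$. As $g$ is constant on $[x,x']$, we also have $H(x)w=0$ and $f(x')=f(x)+\langle g(x),w\rangle$. The three claims are thus the usual Taylor estimates at $x'$ for the step $Ps$. ∎

*Proof of Theorem 3.* The admissible pairs $(x,V)$ in Theorem 4 form a closed set, and Grassmannians are compact, so $x\mapsto V_x$ can be chosen Borel measurable. Call iteration $k$ *bounded* if $S_k$ is bounded on $V_{x_k}$. Call it *good* if, in addition, $S_k$ is true at $x_k$. Given the past, these events have probability at least $1-\delta_B$ and $1-\delta_S$, respectively. On a bounded iteration, $\|P_{V_{x_k}}s_k\|\le\sigma_k$.

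*Step 1: success and decrease.* By (1), $q_k(0)-q_k(z_k)\ge\sigma_k^3/(3\alpha_k)$. Hence $f(x_k)$ is nonincreasing, and a successful iteration reduces it by at least $\theta\sigma_k^3/(3\alpha_{\max})$. On a bounded iteration, Lemma 5 gives $f(x_k+s_k)\le q_k(z_k)+L\sigma_k^3/6$. Therefore a bounded iteration with $\alpha_k\le\alpha_{\rm low}$ satisfies (2).

*Step 2: criticality at the trial point.* Let iteration $k$ be good, with $\alpha_k\ge\alpha_{\min}$, and write $a=\sqrt{1-\epsilon_S}$. The vector $g(x_k)+H(x_k)s_k$ lies in $E(x_k)$, and its image under $S_k$ is $\nabla q_k(z_k)$. By (1) and (3),
$$\|g(x_k)+H(x_k)s_k\|\le a^{-1}(\kappa_T+\omega/\alpha_k)\sigma_k^2.$$

Condition (1) also gives $S_kH(x_k)S_k^T\succeq-bI$, where $b=(\kappa_S+2\omega^2/\alpha_k)\sigma_k$. Let $u$ be a unit eigenvector of $H(x_k)$ with eigenvalue $\lambda<0$, if there is one, and let $U=\operatorname{range}H(x_k)$. By (3), the map $P_US_k^T$ onto $U$ has a right inverse of norm at most $1/a$. Choose $z$ with $P_US_k^Tz=u$ and $\|z\|\le1/a$. Then
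$$\lambda=\langle z,S_kH(x_k)S_k^Tz\rangle\ge-b/a^2.$$
Combining these estimates with Lemma 5, and using $\omega\ge1\ge a$, we obtain
$$\|g(x_k+s_k)\|\le K\beta\sigma_k^2,\qquad\lambda_{\min}(H(x_k+s_k))\ge-K\beta^2\sigma_k.\tag{5}$$

Call an iteration *productive* if it is good and successful and has $\alpha_k\ge\alpha_{\min}$. If it ends at a point violating (4), then (5) gives
$$\sigma_k>\min\{(\epsilon/(K\beta))^{1/2},\ \epsilon_H/(K\beta^2)\}.$$
By Step 1, this happens at most $M$ times.

*Step 3: counting.* Write $\alpha_k=\alpha_{\max}\gamma^{j_k}$ and $\Phi_k=|j_k-J|$. Any iteration increases $\Phi_k$ by at most $c$. A good iteration that is not productive decreases it by at least one: either it is unsuccessful, so that $j_k<J$ by Step 1, or it is successful with $j_k>J+c$.

Let $B_k,G_k,\Pi_k$ be the indicators of bounded, good and productive iterations. Set $X_k=G_k-c(1-G_k)$ in case (a), and $X_k=G_k-(1-B_k)$ in case (b). Then
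$$\Phi_{k+1}-\Phi_k\le(c+1)\Pi_k-X_k.\tag{6}$$
In case (b) this uses $J=0$: bounded iterations do not increase $\Phi_k$, and the others increase it by at most one.

Each $X_k$ lies in $[-c,1]$ and has conditional mean at least $\chi$. By the Azuma–Hoeffding inequality, $\sum_{k<N}X_k\ge\chi N/2$ with the stated probability. On this event, summing (6) gives
$$\sum_{k<N}\Pi_k\ge\frac{\chi N/2-\Phi_0}{c+1}\ge M+\frac{\chi N}{4(c+1)}.$$
By Step 2, all but at most $M$ of these iterations end at a point satisfying (4). ∎

## 4. Rigidity of functions with low-rank Hessians

In this section we assume only that $f\in C^2(\mathbb R^d)$ and $\operatorname{rank}H\le r$. A *flat* is an affine subspace. A point is *regular* if $\operatorname{rank}H$ is constant near it. Regular points form an open set. Since rank is lower semicontinuous, every other point is a limit of points of strictly larger rank.

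The first lemma is a form of the classical developability lemma of Chern and Lashof [7] and Hartman and Nirenberg [8]; see also [10]. We prove it because we also need to track the pseudoinverse $H^\dagger$.

**Lemma 6.** *Let $w\in\ker H(x)$, and let $x+tw$ be regular for $0\le t<1$. Then, on the closed segment $[x,x+w]$, both $g$ and $\ker H$ are constant and $H^\dagger$ is affine.*

*Proof.* We first work near a regular point $y$. Write nearby points as $y+u+v$, with $u\in\operatorname{range}H(y)$ and $v\in\ker H(y)$. We claim that, for small $v$, $\ker H(y+v)=\ker H(y)$ and $H(y+v)^\dagger$ is affine in $v$.

This is clear if $H(y)=0$. Otherwise $f_{uu}$ is invertible near $y$. So $(u,v)\mapsto(p,v)$, with $p=f_u$, is a $C^1$ change of variables onto a product of balls centred at $(p_0,0)$. The partial Legendre transform
$$G(p,v)=\langle p,u(p,v)\rangle-f(y+u(p,v)+v)$$
has $G_p=u$ and $G_v=-f_v$. It is therefore $C^2$, with
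$$G_{pp}=f_{uu}^{-1},\qquad G_{pv}=-f_{uu}^{-1}f_{uv},\qquad G_{vv}=-(f_{vv}-f_{vu}f_{uu}^{-1}f_{uv}).$$
The last expression vanishes because the rank is locally constant. Thus $G$ is affine in $v$, and so are $G_p$ and $G_{pp}$.

The affine map $v\mapsto u(p_0,v)$ has zero value and zero derivative at $v=0$, so it vanishes identically. Hence $(p_0,v)$ corresponds to the point $y+v$, and $G_{pv}(p_0,v)=0$. At $y+v$ we get $f_{uv}=0$, then $f_{vv}=0$, and $f_{uu}^{-1}=G_{pp}(p_0,v)$. This proves the claim.

Now let $t_*$ be the supremum of those $t\le1$ for which $\ker H$ is constant and $H^\dagger$ is affine on $[x,x+tw]$. The claim gives $t_*>0$. Let $U=\operatorname{range}H(x)$. For $t<t_*$, the affine function $A(t)=H(x+tw)^\dagger$ satisfies
$$H(x+tw)A(t)=P_U,\qquad H(x+tw)(I-P_U)=0.$$
Both identities extend to $t_*$ by continuity, so there the kernel is still $U^\perp$ and the pseudoinverse is $A(t_*)$. If $t_*<1$, the claim at $x+t_*w$ extends both properties beyond $t_*$, a contradiction. So $t_*=1$. Finally, $g$ is constant because $Hw=0$ along the segment. ∎

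The flats suggested by Lemma 6 may end at non-regular points. To obtain complete flats near any prescribed point, we repeatedly refine a family of them. The scheme is modelled on the proof that decision-tree depth is at most the square of certificate complexity; see [1].

Fix an open ball $B$. A *ruling of codimension $n$* consists of a nonempty open set $Z\subseteq\mathbb R^d$ and a continuous map $W$ from $Z$ to the subspaces of codimension $n$. We require that, for each $y\in Z$, the flat $y+W(y)$ lies in $Z$ and meets $B$, and that $W$ is constant on this flat. The *rank* of the ruling is $\max_{y\in Z}\operatorname{rank}(H(y)P_{W(y)})$.

**Lemma 7.** *If there is a ruling of codimension $n$ and rank $m\ge1$, then there is one of codimension $n+m$ and rank at most $m-1$.*

*Proof.* Let $Z_m\subseteq Z$ be the nonempty open set on which the rank $m$ is attained. For $y\in Z_m$, put $C(y)=W(y)\cap\ker H(y)$. This subspace has codimension $m$ in $W(y)$. It depends continuously on $y\in Z_m$, being the kernel of a continuous matrix of constant rank.

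*(i) For every $y\in Z_m$, the gradient is constant on $y+C(y)$.*

We use downward induction on $\operatorname{rank}H(y)$. Assume the statement at all points of $Z_m$ of larger rank; this is vacuous at the largest rank. Let $w\in C(y)$. If all points of $[y,y+w)$ are regular, then $g(y+w)=g(y)$ by Lemma 6.

Otherwise let $b$ be the first non-regular point of this segment, possibly $y$ itself. Lemma 6 gives $\ker H(b)=\ker H(y)$. Also $W(b)=W(y)$, so $b\in Z_m$ and $C(b)=C(y)$. As $Z_m$ is open, $b$ is a limit of points $b_i\in Z_m$ of larger rank. The gradient is constant on each $b_i+C(b_i)$. By continuity it is constant on $b+C(b)=y+C(y)$.

*(ii) If $y,y'\in Z_m$ lie on the same flat of the ruling, then $\operatorname{rank}(H(y')P_{C(y)})\le m-1$.*

Suppose that $C(y)+C(y')=W(y)$. This equality persists when $y$ is replaced by any sufficiently near point $\tilde y$ of the same flat. Then $\tilde y+C(\tilde y)$ meets $y'+C(y')$, so $g(\tilde y)=g(y')$ by (i). Thus $g$ is constant on the flat near $y$, and $H(y)P_{W(y)}=0$. This contradicts $m\ge1$.

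So $C(y)+C(y')$ is a proper subspace of $W(y)$. The rank in question equals
$$\dim C(y)-\dim\big(C(y)\cap C(y')\big)=\dim\big(C(y)+C(y')\big)-\dim C(y')\le m-1.$$

*(iii) The new ruling.*

Fix $y_0\in Z_m$. For $y\in Z$, let $\pi(y)$ be the orthogonal projection of $y_0$ onto $y+W(y)$. The map $\pi$ is continuous and is constant on each flat. On the open set $\pi^{-1}(Z_m)$, define $W'(y)=C(\pi(y))\subset W(y)$, and let
$$Z'=\{y\in\pi^{-1}(Z_m):\ y+W'(y)\text{ meets }B\}.$$
This set is open, since $W'$ is continuous. It is nonempty, since it contains $B\cap(y_0+W(y_0))$.

The set $\pi^{-1}(Z_m)$ is a union of old flats, and $W'$ is constant on each of them. Hence $(Z',W')$ is a ruling of codimension $n+m$. For $y\in Z'\cap Z_m$, statement (ii) applied to $\pi(y)$ and $y$ gives $\operatorname{rank}(H(y)P_{W'(y)})\le m-1$. For $y\in Z'\setminus Z_m$, this bound already holds with $W(y)$ in place of $W'(y)$. ∎

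*Proof of Theorem 4.* The set of points $x$ that admit a suitable subspace is closed, by continuity of $g$ and $H$ and compactness of Grassmannians. So it suffices to find one such point in an arbitrary open ball $B$.

Start from the ruling $Z=\mathbb R^d$, $W\equiv\mathbb R^d$, whose rank is at most $r$. Repeated use of Lemma 7 yields a ruling $(Z,W)$ of rank zero and codimension at most
$$r+(r-1)+\dots+1=r(r+1)/2.$$
Choose $y\in Z$ at which $\operatorname{rank}H$ is maximal over $Z$, and let $F=y+W(y)$. Every point of $Z$ with this Hessian rank is regular, and $W(y)\subseteq\ker H(y)$.

A first non-regular point on a ray from $y$ in $F$ would have the same kernel as $y$, by Lemma 6. It would also lie in $Z$, and so would be regular. Hence every point of $F$ is regular, and Lemma 6 applies to every segment in $F$. It follows that $g$ and $\ker H$ are constant on $F$, and that $H^\dagger$ is an affine map from $F$ to the symmetric operators on $\operatorname{range}H(y)$.

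This space of operators has dimension at most $r(r+1)/2$. The level sets of $H^\dagger$ in $F$ are therefore flats of codimension at most $r(r+1)$ in $\mathbb R^d$, and $g$ and $H$ are constant on each. One of them meets $B$, because $F$ does. ∎

**Remark 8 (the order $r^2$ is optimal, even under (A)).** For $u\in\mathbb R^n$ and skew-symmetric $Y\in\mathbb R^{n\times n}$, let
$$f(u,Y)=\phi\big((I+Y)^{-1}u\big).$$
Here $\phi$ is smooth and compactly supported, and $\phi(p)=\frac12p^TDp$ near $0$, with $D=\operatorname{diag}(1,\dots,n)$. Since $\|(I+Y)^{-1}\|\le1$, the function $f$ and each of its derivatives are bounded. It is constant on the flats $\{u=(I+Y)p\}$, which have codimension $n$ and cover the space. So each Hessian vanishes as a quadratic form on a subspace of codimension $n$, and has rank at most $r=2n$.

At $(0,Y)$, the only nonzero block of the Hessian is $(I+Y)^{-T}D(I+Y)^{-1}$. Suppose $g$ and $H$ are constant on the line through the origin in direction $(u,Y)$. Then $Du=0$, so $u=0$. Next $YD-DY=0$, so $Y=0$. Thus $V_0$ is the whole space, of dimension $r(r+2)/8$.

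## 5. R-ARC with oblivious embeddings and sampling matrices

Below, $\mathcal O(\cdot)$ hides dependence on $L$, $\Delta$, $\epsilon_S$ and the constants of Algorithm 1 other than $\omega$. It hides no dependence on $d$, $l$ or $r$.

A distribution is an *$(\epsilon_S,\delta)$-oblivious embedding in dimension $m$* if, for each fixed subspace of dimension at most $m$, with probability at least $1-\delta$ all its vectors satisfy $(1-\epsilon_S)\|v\|^2\le\|Sv\|^2\le(1+\epsilon_S)\|v\|^2$.

**Corollary 9.** *Let (A) hold. Let $\mathcal S$ be any $(\epsilon_S,\delta)$-oblivious embedding in dimension $m\ge r+1$, with $\delta\le1/(10(c+1))$. Set $\omega^2=8\max\{1,r(r+1)/m\}$. Then Theorem 3(a) applies with $\chi\ge1/2$ and*
$$N=\mathcal O\big((1+r^2/m)^{3/4}\epsilon^{-3/2}+(1+r^2/m)^3\epsilon_H^{-3}\big).$$

*Proof.* Fix $V$ of dimension $n\le r(r+1)$. It suffices to show that $\mathbb P(\|SP_V\|>\omega)\le4\delta$, for then we may take $\delta_S=5\delta$. This is immediate if $n\le m$.

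Otherwise let $V'$ be a uniformly random $m$-dimensional subspace of $V$, independent of $S$. Condition on an $S$ with $\|SP_V\|>\omega$, and let $w\in V$ be a leading unit right singular vector of $SP_V$. Then $\|SP_{V'}\|^2\ge\|SP_V\|^2X$, where $X=\|P_{V'}w\|^2$ satisfies
$$\mathbb EX=\frac mn,\qquad\mathbb EX^2=\frac{m(m+2)}{n(n+2)}\le2(\mathbb EX)^2.$$
By the Paley–Zygmund inequality, $X>m/(4n)$ with probability at least $9/32>1/4$. In that case $\|SP_{V'}\|^2>2$, so $S$ fails to embed $V'$. Averaging over $S$ gives $\frac14\mathbb P(\|SP_V\|>\omega)\le\delta$. ∎

With $m=r+1$, as in [14], the first-order bound is $\mathcal O(r^{3/4}\epsilon^{-3/2})$. With $m=r(r+1)$, both terms have the order of full-space ARC. No independence between entries is required. For example, CountSketch with $l=\mathcal O(m^2/\delta)$ rows, pairwise independent buckets and four-wise independent signs is such an embedding [11]. Each of these sketches is specified by $\mathcal O(\log d)$ random bits.

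The upper embedding inequality can also be exchanged for a second-moment bound. This is close to the notion of an oblivious subspace injection [2], although we need (3) only on the spaces $E(x)$.

**Corollary 10.** *Let (A) hold and $\mathbb E[S^TS]\preceq I$. Suppose $S$ is true at each $x$ with probability at least $p>0$.*

*(a) If $p\ge1-\frac1{4(c+1)}$ and $\omega^2=4(c+1)r(r+1)$, then Theorem 3(a) applies with $\chi=1/2$ and $N=\mathcal O(r^{3/2}\epsilon^{-3/2}+r^6\epsilon_H^{-3})$.*

*(b) For any $p$, if $\alpha_{\max}\le\alpha_{\rm low}$ and $\omega^2=4r(r+1)/p$, then Theorem 3(b) applies with $\chi=p/2$ and $N=\mathcal O(p^{-7/4}r^{3/2}\epsilon^{-3/2}+p^{-4}r^6\epsilon_H^{-3})$.*

*Proof.* We have $\mathbb E\|SP_V\|_F^2\le\dim V$. By Markov's inequality and a union bound, we may take $\delta_B=r(r+1)/\omega^2$ and any $\delta_S\ge1-p+\delta_B$. ∎

A *scaled sampling matrix* has $l$ independent rows $\sqrt{d/l}\,e_i^T$, with $i$ uniform on $\{1,\dots,d\}$. We call $f$ *$\mu$-incoherent*, for $\mu\ge1$, if
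$$\|P_{E(x)}e_i\|^2\le\mu(r+1)/d\quad\text{for all }x\text{ and }i.$$
Some such condition is needed for uniform sampling, as $f(x)=\sin\langle e_1,x\rangle$ shows.

**Corollary 11.** *Let $f$ satisfy (A) and be $\mu$-incoherent. Use scaled sampling matrices with*
$$l=\lceil8\mu(r+1)\log(4(c+1)(r+1))\rceil,\qquad\omega^2=4(c+1)r(r+1).$$
*Then Corollary 10(a) applies with $\epsilon_S=1/2$. For $\epsilon_H=\infty$, the run takes $N=\mathcal O(r^{3/2}\epsilon^{-3/2})$ iterations. It evaluates $N+1$ function values and*
$$\mathcal O\big(\mu^2r^{7/2}\log^2(r+1)\,\epsilon^{-3/2}\big)$$
*first and second partial derivatives in total, and it changes at most $lN$ coordinates of $x_0$.*

*Proof.* Clearly $\mathbb E[S^TS]=I$. We use the matrix Chernoff inequality [15]: if independent positive semidefinite $n\times n$ matrices have norms at most $R$ and their expectations sum to $I$, then their sum has an eigenvalue below $1/2$ with probability at most $ne^{-1/(8R)}$.

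The compression of $S^TS$ to $E(x)$ is such a sum, with $n\le r+1$ and $R=\mu(r+1)/l$. So (3) fails with probability at most $1/(4(c+1))$. Each iteration uses at most $l+l^2$ partial derivatives and changes at most $l$ coordinates. ∎

If $x_k-x_0$ is stored sparsely, the method never handles a vector of length $d$ outside the evaluation of $f$ and its derivatives.

The class in Corollary 11 goes beyond functions of a few fixed linear forms. Let $y=Qx$, where $Q$ is orthogonal with entries $\pm d^{-1/2}$, and let $\varphi$ be a nonzero smooth function supported in $(-\frac12,\frac12)$. Then $f(x)=\sum_{j=2}^d\varphi(y_1-j)\sin y_j$ has $r=2$ and $\mu=1$, with $L$ and $\Delta$ bounded independently of $d$. Yet its gradients span $\mathbb R^d$.

**Remark 12 (approximate low rank is not enough for sampling).** Let $0<\tau\le1/4$ and
$$f(x)=\sin\big(\langle\mathbf 1,x\rangle/\sqrt d\big)+\tau\psi(x),\qquad\psi(x)=\log\Big(\frac1d\sum_i\cosh\langle e_i,x\rangle\Big).$$
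The first term has rank one and is $1$-incoherent. The function $\psi$ is convex and nonnegative, with $\|\nabla\psi\|\le1$ and $\operatorname{tr}\nabla^2\psi\le1$. So the second term changes the Hessian by at most $\tau$ in nuclear norm.

If $f(x)\le f(0)=0$, then $\psi(x)\le1/\tau$, and so $\|x\|_\infty\le1/\tau+\log(2d)$. If such an $x$ has at most $\sqrt d/(1/\tau+\log(2d))$ nonzero entries, then $|\langle\mathbf 1,x\rangle|\le\sqrt d$ and $\|g(x)\|\ge\cos1-\tau>1/4$. To reach gradient norm $1/4$, any monotone method started at $0$ must therefore change a number of coordinates that grows with $d$.

**Comparison with related work.** The closest results are [14, Theorem 3] and its fuller treatments in [6, 13], whose analysis uses a bound on $\|S\|$. Cartis, Shao and Tansley [6] also adapt $l$ to the rank, which we do not attempt, and they prove full-space second-order convergence for Gaussian sketches. Our gradient estimate in Step 2 uses the embedding in the same way as these works, and Step 3 is a variant of the counting argument of Cartis and Scheinberg [5]. The new ingredient is Theorem 4, with the projected Taylor estimates that follow from it. The developability results in [7, 8, 10] give constancy of the gradient on pieces of flats. Theorem 4 gives complete flats through every point and also controls the Hessian.

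Higuchi, Poirion and Takeda [9] analyse a trust-region method with Gaussian subspaces. Cartis and Roberts [4] improve derivative-free bounds by rescaling the sketch, a device related to our weight $\omega$; their bounds remain polynomial in $d$. For coordinate sampling, Zhao, Lucchi and Doikov [16] assume a Lipschitz gradient but no rank bound or incoherence. For $l\le d/2$, they obtain $\mathcal O\big((d/l)^{3/2}\epsilon^{-3/2}+d^{1/2}(d/l)^2\epsilon^{-2}\big)$ iterations.

## 6. Conclusion

When the Hessian is Lipschitz and has rank at most $r$ everywhere, R-ARC with a regulariser in the reduced variables needs its sketch to be bounded only on fixed subspaces of dimension $r(r+1)$. This gives iteration bounds independent of $d$ for all oblivious embeddings with small constant failure probability. For coordinate sampling under incoherence, it gives total evaluation counts independent of $d$. The order $r^2$ in the rigidity theorem is optimal. We do not know whether the powers of $r$ in the complexity bounds are.
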